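# A Short Proof of the Regret Bounds for Corruption Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Dann and Zimmert (2022) showed that regret $\tilde O(\min\{1/\Delta,\sqrt T\}+C)$ is achievable when rewards and transitions are corrupted by an unknown total amount $C$. Here $T$ is the number of episodes and $\Delta$ is the gap between the two best policies. Their result consists of two black-box reductions, and we give a short proof of both. We replace their meta-algorithms by two doubling loops that monitor one statistic: the reward a randomly scheduled learner collects in excess of its share of the total. No gap is estimated, and the base algorithm needs no gap-dependent guarantee. The resulting bound is slightly stronger. For tabular MDPs with $S$ states and $A$ actions, the term $S^2A/\Delta$ becomes $SA/\Delta$.

## 1 Introduction

In corruption-robust reinforcement learning, an adversary may alter the rewards and transitions of a Markov decision process (MDP) before each episode, while the learner is judged in the unaltered MDP. If the total corruption $C$ is known, wider confidence intervals give the optimal rate $\sqrt T+C$ (Wu et al., 2021). For unknown $C$, the first bounds contained a $C^2$ term (Lykouris et al., 2021; Chen et al., 2021).

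Wei, Dann and Zimmert (2022), henceforth WDZ, removed this term with two reductions. Their Theorem 3 turns an algorithm for known $C$ into one with regret $\sqrt T+C$ for unknown $C$. Their Theorem 4 improves this to $\min\{1/\Delta,\sqrt T\}+C$. The first reduction compares all pairs of base learners through time-varying confidence intervals. The second maintains a gap estimate that moves in both directions and determines the sampling rates and epoch lengths. *How much of this machinery do the theorems need?*

We prove both guarantees, from the same or weaker hypotheses, using two observations.

First, suppose a learner is given each round with probability $\alpha$, and call its reward minus $\alpha$ times the total reward its *surplus*. If the learner has small regret, its surplus is about $\alpha$ times the regret of the whole system. A threshold on the surplus therefore controls the total regret directly, and misspecified learners never have to be analyzed.

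Second, the gap need not be estimated. We test a candidate policy with about $k$ exploratory rounds per block and double $k$ whenever a test fails. Exploration costs about $k\Delta$ per block. This is also the signal in the test, so $k$ stops growing before the cost becomes too large.

Our meta-algorithms differ from those of WDZ. What we reprove is that their guarantees can be obtained from their inputs. Our Theorems 3 and 4 correspond to theirs, and Table 1 compares the arguments. The only outside results used are Ville's inequality and, for the tabular base algorithm, the Azuma–Hoeffding inequality.

We keep the overall plan of WDZ, the subsampling idea of Lykouris et al. (2018), and a charging argument of Gupta et al. (2019). Appendix A details these debts and discusses later reductions.

**Table 1.** The two proofs. The $\beta_i$ are defined in Sections 3 and 4.

| | WDZ | This paper |
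|---|---|---|
| Procedures | 4 | 2 |
| Lemmas for the reductions, apart from Freedman's inequality | 15 | 3 |
| Misspecification test | all pairs, time-varying widths | one sum per copy, fixed threshold |
| Gap estimate and fallback phase | needed | not needed |
| Gap-dependent base algorithm | needed | not needed |
| Leading term | $\min\{\sqrt{\beta_4T},\beta_4/\Delta\}$ | $\min\{\sqrt{\beta_1T},\beta_1/\Delta\}$ |

## 2 Problem Setting

We use the framework of WDZ. There is a policy set $\Pi$ with unknown mean rewards $\mu^\pi(x)\in[0,1]$, where $x$ is a context. In round $t=1,\dots,T$, an adversary who knows the past chooses a context $x_t$ and corrupted means $\mu_t^\pi$. The corruption of the round is a number $c_t$, determined by this choice, such that

$$|\mu_t^\pi(x_t)-\mu^\pi(x_t)|\le c_t\le c_{\max}\qquad\text{for all }\pi .$$

The bound $c_{\max}\ge1$ is known. The learner then sees $x_t$, tosses its coins and plays $\pi_t$. It receives a reward $r_t\in[0,1]$ with conditional mean $\mu_t^{\pi_t}(x_t)$, and possibly further feedback such as a trajectory. We write $\mathbb E_t$ for expectation given everything before the learner's coins in round $t$.

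**Assumption 1.** Some fixed policy $\pi^\star$ maximizes $\mu^\pi(x_t)$ in every round.

The regret is the following sum of nonnegative terms:

$$\mathrm{Reg}(t)=\sum_{\tau\le t}\big(\mu^{\pi^\star}(x_\tau)-\mu^{\pi_\tau}(x_\tau)\big).$$

**Aggregated corruption.** We treat both measures of WDZ at once:

$$\text{type a: }\ C_t=\sum_{\tau\le t}c_\tau,\ \ Z=c_{\max};\qquad\quad \text{type r: }\ C_t=\Big(t\sum_{\tau\le t}c_\tau^2\Big)^{1/2},\ \ Z=c_{\max}\sqrt T .$$

In both cases $C_t$ is nondecreasing and $\sum_{\tau\le t}c_\tau\le C_t\le c_{\max}T$. The total $C=C_T$ may be random, and all bounds refer to its realized value.

**Other notation.** Fix $\delta\in(0,1)$, and put $\iota=\lceil\ln(2/\delta)\rceil$ and $m=1+\lceil\log_2T\rceil$. We assume $T>\iota$, since otherwise the regret is at most $\iota$. The symbol $\tilde O$ hides polylogarithmic factors.

## 3 Gap-Independent Bounds via the Surplus

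The input of the first reduction is an algorithm that works when it is given an upper bound $\theta$ on the corruption.

**Assumption 2 (base algorithm).** There are known constants $\beta_1\ge16\iota$ and $\beta_2,\beta_3\ge1$ with the following property. Given a horizon $L\in[\iota,T]$ and a level $\theta$, the algorithm ALG ensures with probability $1-O(\delta)$ that

$$\mathrm{Reg}(t)\le\sqrt{\beta_1L}+\beta_2\theta+\beta_3\qquad\text{for all }t\le L\text{ with }C_t\le\theta .$$

WDZ instead assume the bound $\sqrt{\beta_1t}+\beta_2\theta+\beta_3$ on the regret in realized rewards, with all $\beta_i\ge1$. This implies Assumption 2 with constants $(25\iota\beta_1,3\beta_2,\beta_3)$; see Appendix B.

### 3.1 The Surplus of a Subsampled Learner

Consider a window of at most $n$ consecutive rounds that opens at a stopping time. A rate $\alpha$, a comparator policy $u$ and a number $v\ge\max\{\alpha n,\iota\}$ are fixed when it opens. Each round is *marked* ($z_\tau=1$) or not ($z_\tau=0$) by a fresh coin with $\mathbb E_\tau z_\tau=\alpha$. The policy played may depend on the mark.

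Let $g_\tau=\mu^u(x_\tau)-\mu^{\pi_\tau}(x_\tau)$. Summing over the rounds of the window so far, define

$$\Psi=\sum(z_\tau-\alpha)r_\tau,\qquad G=\sum g_\tau,\qquad G'=\sum z_\tau g_\tau,\qquad N=\sum z_\tau .$$

Thus $\Psi$ is the observable surplus, $G$ is the regret against $u$, and $G'$ is the part of $G$ incurred in marked rounds. Let $C'$ be the corruption of the marked rounds. It equals $\sum z_\tau c_\tau$ for type a and $(N\sum z_\tau c_\tau^2)^{1/2}$ for type r.

**Lemma 1.** With probability at least $1-3\delta$, after every round $t$ of the window,

$$N\le2\alpha n+\iota,\qquad C'\le2\alpha C_t+3\iota Z, \tag{1}$$

$$|\Psi-\alpha G+G'|\le2\alpha C_t+4\sqrt{v\iota}. \tag{2}$$

A subroutine that plays and observes only the marked rounds faces an instance of the protocol of Section 2, because everything else can be regarded as part of its adversary. Its guarantee therefore applies to $G'$, with corruption $C'$.

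### 3.2 An Algorithm with a $\sqrt T+C$ Bound

Let $\alpha_i=2^{-\min\{i,m-1\}}$ for $i=1,\dots,m$. These rates sum to one and are at most $1/2$, and $\alpha_m\le1/T$.

> **Algorithm 1** (horizon $L\in[\iota,T]$). Start with $\theta=\theta_0:=6\iota Z+(\sqrt{\beta_1L}+\beta_3)/\beta_2$.
>
> 1. Begin an epoch with $m$ fresh copies of ALG$(L,\theta)$ and $\Psi_1=\dots=\Psi_m=0$.
> 2. In each round, draw $i_t\sim(\alpha_1,\dots,\alpha_m)$ and let copy $i_t$ play. For every $i$, add $(\mathbf 1[i_t=i]-\alpha_i)r_t$ to $\Psi_i$.
> 3. As soon as $\max_i\Psi_i>(m+4)\beta_2\theta$, double $\theta$ and return to step 1.

The copies differ only in how often they play. Whatever the corruption is, some copy plays rarely enough to receive at most $\theta$ of it. The surplus of that copy measures the regret of the epoch.

**Lemma 2.** For each epoch, with probability $1-O(m\delta)$, the following hold in every round $t$ of the epoch.

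(i) The regret of the epoch so far is at most $(m+9)\beta_2\max\{2\theta,8C_t\}$.

(ii) If $\theta\ge2C_t$, step 3 is not triggered.

**Theorem 3.** Under Assumptions 1 and 2, for either type of corruption, Algorithm 1 ensures with probability $1-O(m^2\delta)$ that, for all $t\le L$,

$$\mathrm{Reg}(t)\le m(m+9)\beta_2(2\theta_0+8C_t)=\tilde O\big(\sqrt{\beta_1L}+\beta_2(C_t+Z)+\beta_3\big).$$

Taking $t=L=T$ gives the bound of WDZ's Theorem 3. Their statement has one logarithmic factor in the failure probability, while their proof, like ours, yields two. Rescaling $\delta$ by a logarithm converts one form into the other.

## 4 Gap-Dependent Bounds

As in WDZ, this section concerns type-a corruption and requires two more assumptions. Maxima over policies are taken to be attained, as they are there.

**Assumption 3.** The uncorrupted means do not depend on the context: $\mu^\pi(x_t)=\mu^\pi$.

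Let $\Delta=\mu^{\pi^\star}-\max_{\pi\ne\pi^\star}\mu^\pi$. The learner does not know $\Delta$. If $\Delta=0$, read $1/\Delta$ as $\infty$.

**Assumption 4 (leave-one-out learner).** For every $\hat\pi$ there is an algorithm $\mathcal B_{\hat\pi}$ that plays in $\Pi\setminus\{\hat\pi\}$. Given a horizon $L\in[\iota,T]$, with probability $1-O(m^2\delta)$, its regret against the best policy of that set is at most $\sqrt{\beta_1L}+\beta_2C_t+\beta_3$ for all $t\le L$.

This follows from WDZ's Assumption 5 by the conversion in Appendix B. After enlarging the $\beta_i$, it also follows from Theorem 3 applied to a base algorithm for $\Pi\setminus\{\hat\pi\}$.

### 4.1 Algorithm Overview

Put $\kappa=8m(m+9)$ and

$$\gamma_1=\kappa^2\beta_1,\qquad\gamma_2=\kappa\beta_2,\qquad\gamma_3=\kappa\beta_3+3\iota\gamma_2c_{\max},\qquad\rho_k=3\sqrt{\gamma_1k}+2\gamma_3 .$$

With these constants, Algorithm 1 and $\mathcal B_{\hat\pi}$ each have regret at most

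$$\sqrt{\gamma_1L}+\gamma_2C_t+\gamma_3 \tag{3}$$

on their own policy sets, with probability $1-O(m^2\delta)$.

> **Algorithm 2.** For $k=\iota,2\iota,4\iota,\dots$, run the following *stage*.
>
> **Phase 1.** Run a fresh instance of Algorithm 1 with horizon $k$ for $k$ rounds. If some policy was played more than $k/2$ times, call it $\hat\pi$. Otherwise go to the next stage.
>
> **Phase 2.** For $n=6k,12k,24k,\dots$, play a *block* of $n$ rounds:
>
> 1. Start a fresh copy of $\mathcal B_{\hat\pi}$ with horizon $3k$.
> 2. Mark each round with probability $\alpha=k/n$. Let $\mathcal B_{\hat\pi}$ play the marked rounds, and play $\hat\pi$ in the others.
> 3. The block *passes* if its final surplus satisfies $\Psi<-\rho_k$. If it does not pass, go to the next stage.

Play stops after $T$ rounds in total, and horizons above $T$ are replaced by $T$. A copy that is called beyond its horizon may act arbitrarily.

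**Theorem 4.** Under Assumptions 1–4, Algorithm 2 ensures with probability $1-O(m^4\delta)$ that

$$\mathrm{Reg}(T)=\tilde O\Big(\min\Big\{\sqrt{\beta_1T},\frac{\beta_1}{\Delta}\Big\}+\beta_2(C+c_{\max})+\beta_3\Big).$$

The bound in WDZ's Theorem 4 is $\tilde O(\min\{\sqrt{\beta_4T},\beta_4/\Delta\}+\beta_2C+\beta_4)$, where $\beta_4=\Theta(\beta_1+\beta_2c_{\max}\log(T/\delta)+\beta_3)$. Theorem 4 implies it.

### 4.2 Analysis of a Single Stage

All costs are measured in the unit $E_k=\rho_k+4\gamma_2C$.

**Lemma 5.** For each stage $k$, the following hold with probability $1-O(m^3\delta)$.

(i) Phase 1 has regret at most $E_k$, and each block has regret at most $13E_k+3k\Delta$.

(ii) If $k\Delta>6E_k$, the stage is the last one.

The reason for (i) is that a suboptimal candidate can pass a block only if the adversary pays for that block's regret. The next block is only twice as long, so the same payment covers it. Part (ii) shows that $k\Delta=O(E_k)$ in every stage that is reached, from which Theorem 4 follows. The proofs are in Appendix D.

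## 5 Applications to Different Settings

Theorems 3 and 4 accept every input that the reductions of WDZ accept. They can therefore replace those reductions for linear bandits, linear MDPs and general function approximation. For tabular MDPs we also construct the inputs, so that the headline result is proved in full.

Consider an MDP with $S$ states, $A$ actions, $H$ steps, transition kernel $p$, and step rewards in $[0,1/H]$ with mean $\sigma$. The context is the initial state. In episode $t$ the adversary substitutes $(p_t,\sigma_t)$. With $\mathcal TV=\sigma+pV$ and $\mathcal T_tV=\sigma_t+p_tV$, the corruption is

$$c_t=H\sup_{V\in[0,1]^S}\|\mathcal TV-\mathcal T_tV\|_\infty\le 2H=c_{\max},$$

aggregated as type a. Telescoping over the $H$ steps gives $|\mu_t^\pi-\mu^\pi|\le c_t$.

A *box* is a nonempty set of policies of the form $\{\pi:\pi_h(s)\in A_h(s)\text{ for all }h,s\}$. Let $\Pi$ be any box, for instance the set of all deterministic policies. Smaller boxes allow one to freeze the action at pairs $(h,s)$ known to be unreachable, which would otherwise force $\Delta=0$. Assumption 1 holds by dynamic programming.

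As in WDZ's leave-one-out construction, $\Pi\setminus\{\hat\pi\}$ is a union of at most $HS$ boxes. Each is obtained by deleting $\hat\pi_h(s)$ from one set $A_h(s)$.

**Lemma 6.** Let $\Pi'$ be a union of at most $HS$ boxes. There is a polynomial-time algorithm that, given $\theta$, plays in $\Pi'$ and ensures the following with probability $1-O(\delta)$. For all $t\le T$ with $C_t\le\theta$,

$$\sum_{\tau\le t}\Big(\max_{\pi\in\Pi'}\mu^\pi(x_\tau)-\mu^{\pi_\tau}(x_\tau)\Big)=\tilde O\big(\sqrt{HSAt}+SA\theta+HS^2A\big).$$

Lemma 6 with $\Pi'=\Pi$ gives Assumption 2. For a fixed initial state, Lemma 6 with $\Pi'=\Pi\setminus\{\hat\pi\}$, followed by Theorem 3, gives Assumption 4. Both hold with $\beta_1=\tilde O(HSA)$, $\beta_2=\tilde O(SA)$ and $\beta_3=\tilde O(HS^2A)$. Theorems 3 and 4 now yield the following.

**Corollary 7.** For tabular MDPs with a fixed initial state, a polynomial-time algorithm that knows neither $C$ nor $\Delta$ achieves, with high probability,

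$$\mathrm{Reg}(T)=\tilde O\Big(\min\Big\{\sqrt{HSAT},\frac{HSA}{\Delta}\Big\}+SAC+HS^2A\Big).$$

For arbitrary initial states, Algorithm 1 achieves the same bound with $\sqrt{HSAT}$ in place of the minimum.

The corresponding leading term in WDZ is $\mathrm{poly}(H)\min\{\sqrt{S^2AT},S^2A/\Delta\}$.

## 6 Conclusions and Future Work

Both reductions of WDZ follow from one estimate for the surplus and two doubling arguments. We have not tried to minimize logarithmic factors. Two questions lie beyond this argument.

- Can the policy gap be replaced by state-action gaps when the corruption of the transitions is unknown?
- Can a comparably simple reduction give a gap-dependent bound when several policies are optimal?

## Appendix A Related Work

**Subsampling and model selection.** Diluting corruption by running learners at geometrically decreasing rates is due to Lykouris et al. (2018), and was carried to MDPs by Lykouris et al. (2021). WDZ combined it with restarts and with regret balancing (Abbasi-Yadkori et al., 2020; Pacchiano et al., 2020). Algorithm 1 keeps that structure. The change is to test each copy against the total reward, which removes the pairwise comparisons and the separate treatment of misspecified copies.

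**Testing a candidate.** Selecting a frequently played policy and testing it against a leave-one-out learner is the plan of WDZ. Our Phase 2 is closest to the multi-armed bandit algorithm of Gupta et al. (2019, Section 4.4) for a *known* gap. That algorithm explores a fixed number of times in growing epochs and charges a wrong leader to the corruption of the previous epoch. We add a one-sided test and double the exploration budget when it fails, which handles an unknown gap and black-box learners.

**Later reductions.** We know of no other proof of WDZ's gap-dependent theorem in its full generality. The nearest results are these.

- Dann et al. (2023) also derive gap-dependent bounds from worst-case ones, using a majority rule and a Corral-type master. Their dependence on $\log T$ and $C$ is better. However, they bound expected regret, require stability under importance weighting, and treat a narrower kind of corruption.
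- Jin et al. (2023) give another reduction from known to unknown corruption, through a stabilization layer and Corral. It allows adversarial losses and holds in expectation. Their gap-dependent bound needs the transition corruption as an input.
- Pacchiano et al. (2022) extend pairwise balancing tests to adversarial rewards under stability assumptions.
- Jin and Zhou (2026) alternate a robust learner with randomized comparisons against a reference arm. They treat Gaussian multi-armed bandits and start from a learner with logarithmic regret.

## Appendix B Concentration Inequalities

We use a standard form of Freedman's inequality (cf. Beygelzimer et al., 2011).

**Lemma 8.** Let $X_1,X_2,\dots$ be adapted with $|X_\tau|\le1$, and fix $\lambda\in(0,1]$. With probability at least $1-\delta$, for all $t$,

$$\Big|\sum_{\tau\le t}(X_\tau-\mathbb E_\tau X_\tau)\Big|\le\lambda\sum_{\tau\le t}\mathbb E_\tau X_\tau^2+\frac\iota\lambda .$$

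*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp\sum_{\tau\le t}\big(\pm\lambda(X_\tau-\mathbb E_\tau X_\tau)-\lambda^2\mathbb E_\tau X_\tau^2\big)$ is a supermartingale for either sign. By Ville's inequality, the probability that it ever exceeds $e^\iota$ is at most $e^{-\iota}\le\delta/2$. ∎

**The hypotheses of WDZ imply ours.** Their assumptions bound $\sum_{\tau\le t}(r_\tau^u-r_\tau)$. Here $u$ is the best policy available to the subroutine, and $r_\tau^u\in[0,1]$ is its realized reward, with conditional mean $\mu_\tau^u(x_\tau)$.

Apply Lemma 8 with $\lambda=\sqrt{\iota/L}$ to $X_\tau=(g_\tau-r_\tau^u+r_\tau)/2$. Since $|X_\tau|\le1$ and $\mathbb E_\tau X_\tau\le c_\tau$, we get for all $t\le L$

$$\sum_{\tau\le t}g_\tau\le\sum_{\tau\le t}(r_\tau^u-r_\tau)+2C_t+4\sqrt{L\iota}.$$

Replacing $(\beta_1,\beta_2)$ by $(25\iota\beta_1,3\beta_2)$ absorbs the last two terms. This gives Assumptions 2 and 4.

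## Appendix C Omitted Proofs in Section 3

**Proof of Lemma 1.** Let $w_\tau\in[0,1]$ be determined before the coin of round $\tau$. Lemma 8 with $\lambda=1$ and $X_\tau=z_\tau w_\tau$ gives

$$\sum z_\tau w_\tau\le2\alpha\sum w_\tau+\iota .$$

The choice $w_\tau=1$ gives $N\le2\alpha\min\{n,t\}+\iota$. The choice $w_\tau=c_\tau/c_{\max}$ bounds $C'$ for type a. For type r, take $w_\tau=c_\tau^2/c_{\max}^2$ and use $\sum_{\tau\le t}c_\tau^2\le tc_{\max}^2\le Z^2$:

$$(C')^2\le(2\alpha t+\iota)\Big(2\alpha\sum_{\tau\le t}c_\tau^2+\iota c_{\max}^2\Big)\le(2\alpha C_t)^2+5\iota^2Z^2 .$$

This proves (1).

For (2), write $\Psi-\alpha G+G'=2\sum X_\tau$ with $X_\tau=\frac12(z_\tau-\alpha)(r_\tau+g_\tau)$. We have

$$r_\tau+g_\tau=\mu^u(x_\tau)+\big(r_\tau-\mu^{\pi_\tau}(x_\tau)\big)\in[-1,2],$$

so $|X_\tau|\le1$ and $\mathbb E_\tau X_\tau^2\le\alpha$. The first summand is fixed before the coin. Given the coin and $\pi_\tau$, the second has mean at most $c_\tau$ in absolute value. Hence $|\mathbb E_\tau X_\tau|\le\frac12c_\tau\mathbb E_\tau|z_\tau-\alpha|\le\alpha c_\tau$. Lemma 8 with $\lambda=\sqrt{\iota/v}$ gives (2). ∎

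**Proof of Lemma 2.** For each copy $i$, mark the rounds it plays, and apply Assumption 2 and Lemma 1 with $u=\pi^\star$ and $n=v=L$. Assume that all these events hold. Let $G$ be the regret of the epoch through round $t$, and let $G_i$ be the part due to copy $i$. Put $K=\beta_2\theta$. The choice of $\theta_0$ gives

$$K\ge\theta\ge6\iota Z,\qquad K\ge\sqrt{\beta_1L}+\beta_3\ge4\sqrt{L\iota}.$$

Call $i$ *safe* if $\alpha_iC_t\le\theta/4$. Copy $m$ is safe, because $\alpha_mC_t\le c_{\max}$. By (1), a safe copy has received corruption at most $\theta/2+3\iota Z\le\theta$. Assumption 2 and then (2) give

$$0\le G_i\le2K,\qquad|\Psi_i-\alpha_iG|\le4K\qquad\text{for every safe }i. \tag{4}$$

(i) Let $i$ be the smallest safe index. Either $i=1$ or $2\alpha_iC_t\ge\alpha_{i-1}C_t>\theta/4$, so $1/\alpha_i\le\max\{2,8C_t/\theta\}$. The epoch did not end before round $t$, so $\Psi_i\le(m+4)K+1\le(m+5)K$. By (4),

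$$G\le(m+9)K/\alpha_i\le(m+9)\beta_2\max\{2\theta,8C_t\}.$$

(ii) If $\theta\ge2C_t$, every copy is safe. Then $G=\sum_iG_i\le2mK$, and (4) gives $\Psi_i\le G/2+4K\le(m+4)K$ for all $i$. ∎

**Proof of Theorem 3.** Apply Lemma 2 to the first $m$ epochs. The $m$-th epoch has $\theta\ge T\theta_0\ge2c_{\max}T$, so by (ii) no further epoch starts. Again by (ii), every epoch begun by round $t$ has $\theta\le\max\{\theta_0,4C_t\}$. By (i), each contributes at most $(m+9)\beta_2(2\theta_0+8C_t)$ to $\mathrm{Reg}(t)$. ∎

## Appendix D Omitted Proofs in Section 4

**Proof of Lemma 5.** A stage has at most $m$ blocks. Assume that (3) holds for each of its subroutines. Assume also that Lemma 1 holds in each block, with $v=k$ and with $u$ the best policy other than $\hat\pi$. By (3), Phase 1 has regret at most $E_k$.

Put $D=4\gamma_2C$, so that $E_k=\rho_k+D$. Throughout a block, (1) gives $N\le3k\le n/2$. Combining (1) and (3), and using $3\iota\gamma_2c_{\max}\le\gamma_3$, we get

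$$0\le G'\le\sqrt{3\gamma_1k}+2\gamma_3+\alpha D/2\le E_k .$$

The right side of (2) is at most $\alpha D/2+\sqrt{\gamma_1k}$. Adding the two bounds gives

$$|\Psi-\alpha G|\le\rho_k+\alpha D. \tag{5}$$

Since $\hat\pi$ is played in the unmarked rounds, a completed block also satisfies

$$G=G'+(n-N)(\mu^u-\mu^{\hat\pi}),\qquad n-N\ge n/2. \tag{6}$$

(i) If $\hat\pi=\pi^\star$, only marked rounds incur regret. A block then costs $G'+N\Delta\le E_k+3k\Delta$.

Otherwise $\mu^u=\mu^{\pi^\star}$, and a block costs at most $G'+n\varepsilon$, where $\varepsilon=\mu^{\pi^\star}-\mu^{\hat\pi}$. It suffices to show $n\varepsilon\le12E_k$.

- The first block has $n=6k$. Phase 1 played $\hat\pi$ more than $k/2$ times, so $k\varepsilon/2\le E_k$ and $n\varepsilon\le12E_k$.
- Every later block follows a block of length $n/2$ that passed. In that earlier block, $\Psi<-\rho_k$ and (5) give $G\le D$, while (6) gives $G\ge n\varepsilon/4$. Hence $n\varepsilon\le4D\le4E_k$.

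These bounds also cover a block cut short at round $T$.

(ii) Suppose $k\Delta>6E_k$. Phase 1 plays policies other than $\pi^\star$ at most $E_k/\Delta<k/6$ times. If it is completed, it therefore selects $\hat\pi=\pi^\star$, and $\mu^u-\mu^{\hat\pi}=-\Delta$. In every completed block, (5) and (6) give

$$\Psi\le\alpha G+E_k\le2E_k-k\Delta/2<-E_k\le-\rho_k .$$

So every completed block passes, and no further stage starts. ∎

**Proof of Theorem 4.** Every stage that is reached has $k\le2T$, so there are at most $m+1$ stages. Assume that Lemma 5 holds for all of them. Then each satisfies

$$k\Delta\le12E_k. \tag{7}$$

For the first stage this holds because $\iota\le\gamma_3$. For a later one, stage $k/2$ was not the last, so Lemma 5(ii) gives $k\Delta/2\le6E_{k/2}\le6E_k$.

By Lemma 5(i) and (7), each Phase 1 and each block costs $O(E_k)$. Hence $\mathrm{Reg}(T)=O(m^2E_k)$, where $k$ now denotes the last stage. Recall that $E_k=3\sqrt{\gamma_1k}+2\gamma_3+4\gamma_2C$. The first term is at most $3\sqrt{2\gamma_1T}$. If $\Delta>0$, the AM–GM inequality and (7) also give

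$$3\sqrt{\gamma_1k}\le\frac{k\Delta}{24}+\frac{54\gamma_1}{\Delta}\le\frac{E_k}2+\frac{54\gamma_1}{\Delta}.$$

Therefore $E_k=O(\min\{\sqrt{\gamma_1T},\gamma_1/\Delta\}+\gamma_2C+\gamma_3)$. Substituting the values of the $\gamma_i$ completes the proof. ∎

## Appendix E Base Algorithm for Tabular MDPs

This appendix is not part of the reductions. It runs the usual analysis of UCBVI (Azar et al., 2017), with the enlarged bonus of Lykouris et al. (2021), on several boxes that share their data.

**The algorithm.** Let $\Lambda=\lceil\ln(2H^3S^2AT/\delta)\rceil$. For a pair $(s,a)$, let $n$ be its number of visits before the current episode. Let $\hat p$ and $\hat{\mathcal T}$ be the empirical kernel and Bellman operator, and put $b=\sqrt{\Lambda/n}+\theta/n$. For each box, compute $U_{H+1}=0$ and

$$U_h(s)=\max_{a\in A_h(s)}\min\{1,(\hat{\mathcal T}U_{h+1}+b)(s,a)\},$$

where the minimum is taken to be $1$ if $n=0$. Play the greedy policy of the box whose $U_1$ is largest at the initial state.

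**Proof of Lemma 6.** Consider an episode $\tau\le t$, where $C_t\le\theta$. Each episode visits $(s,a)$ at most $H$ times. So the per-step corruptions $c_{\tau'}/H$, summed over the past visits to $(s,a)$, total at most $\theta$. Also, $|(p_{\tau'}-p)W|\le2c_{\tau'}/H$ for every episode $\tau'$ and every $W\in[0,1]^S$.

Let $V_h$ denote the optimal uncorrupted value functions of a box. With probability $1-O(\delta)$, for all boxes, all $h,s,a$ and all $n\ge1$,

$$|(\hat{\mathcal T}-\mathcal T)V_{h+1}|\le b,\qquad \hat pW\le\Big(1+\frac1H\Big)pW+\frac{4\theta+HS\Lambda}{n}\quad\text{for all }W\in[0,1]^S. \tag{8}$$

The first bound follows from Azuma–Hoeffding along the visits to $(s,a)$, a union bound, and the corruption total above. For the second, apply Lemma 8, with $\lambda=1/H$ and $\Lambda$ in place of $\iota$, to the indicator of each next state $s'$. This gives

$$n\hat p(s')\le(1+1/H)\sum_{\text{visits}}p_{\tau'}(s')+H\Lambda .$$

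Multiply by $W(s')$, sum over $s'$, and replace each $p_{\tau'}$ by $p$ at a total cost of at most $4\theta$.

By (8) and backward induction, $V_h\le U_h\le1$ in every box. In the chosen box, let $W_h=U_h-V_h^{\pi_\tau}\in[0,1]^S$, where $V_h^{\pi_\tau}$ is the uncorrupted value of the played policy. The regret of the episode is at most $W_1(x_\tau)$. At the action that $\pi_\tau$ takes in $(h,s)$, if $n\ge1$, (8) gives

$$\begin{aligned}W_h(s)&\le\hat p(U_{h+1}-V_{h+1})+(\hat{\mathcal T}-\mathcal T)V_{h+1}+p(V_{h+1}-V_{h+1}^{\pi_\tau})+b\\&\le\Big(1+\frac1H\Big)pW_{h+1}+2\sqrt{\frac\Lambda n}+\frac{6\theta+HS\Lambda}n .\end{aligned}$$

Let $\xi$ be the sum of the last two terms, capped at $1$, with $\xi=1$ if $n=0$. Since $W_h\le1$, in all cases

$$W_h(s)\le(1+1/H)\,p_\tau W_{h+1}+4c_\tau/H+\xi .$$

Unrolling gives $W_1(x_\tau)\le e(4c_\tau+\mathbb E_\tau Y_\tau)$, where $Y_\tau\in[0,H]$ is the sum of $\xi$ along the trajectory. Lemma 8 with $X_\tau=Y_\tau/H$ and $\lambda=1/2$ gives $\sum_{\tau\le t}\mathbb E_\tau Y_\tau\le2\sum_{\tau\le t}Y_\tau+4H\iota$.

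Finally, at the $j$-th visit to a pair we have $n\ge j-H\ge j/2$ once $j\ge2H$. Summing over visits and applying Cauchy–Schwarz over pairs,

$$\sum_{\tau\le t}Y_\tau=O\Big(HSA+\sqrt{HSAt\Lambda}+SA(\theta+HS\Lambda)\Lambda\Big).$$

Together with $\sum_{\tau\le t}c_\tau\le\theta$, this proves the lemma. ∎
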